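# Low-rank MDPs with High-Dimensional Action Spaces: A Phase Transition in the Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bennett, Kallus and Oprescu (2024) gave PAC bounds for low-rank Markov decision processes (MDPs) with actions in $[0,1]^m$ and model errors that are $\alpha$-smooth in the action. Their main exponents are governed by $m/\alpha$, which suggests that enough smoothness cancels the dimension. We determine how far this is true. Under their coordinatewise notion of smoothness, every algorithm needs $e^{\Omega(m)}$ episodes in the worst case, even when $\alpha=\infty$. When all directional derivatives up to order $\alpha$ are bounded, there is a phase transition at $\alpha=\sqrt m$, the diameter of the action space. With the other parameters polynomial in $m$, the logarithm of the minimax sample complexity has order $m\log_+(\sqrt m/\alpha)+(m\log m)^{2/3}$ before the transition and $\sqrt m\log m$ after it. The change occurs at $\alpha=\sqrt m+\Theta(m^{1/6}\log^{2/3}m)$. Uniform exploration misses this transition: at $\alpha=\lfloor1.01\sqrt m\rfloor$, FLAMBE needs $e^{\Omega(m)}$ episodes, while exploring near the center of the cube needs only $e^{O(\sqrt m\log m)}$.

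## 1 INTRODUCTION

Low-rank MDPs are a standard model for reinforcement learning (RL) with learned representations. With finitely many actions, algorithms such as FLAMBE (Agarwal et al., 2020) and RAFFLE (Cheng et al., 2023) learn them from a number of episodes that does not depend on the number of states. In robotics or portfolio selection, however, an action has many continuous coordinates, so the dependence on the action dimension $m$ matters.

Bennett et al. (2024) extended the guarantees of both algorithms to $\mathcal A=[0,1]^m$. Their main tool is a Gagliardo–Nirenberg inequality for a nonnegative $\alpha$-smooth error function $f$:

$$\|f\|_\infty\le c(m,\alpha)\,\|f\|_{C^\alpha}^{\frac m{m+\alpha}}\big(\mathbb E_{\mathrm{unif}}f\big)^{\frac\alpha{m+\alpha}}.\tag{1}$$

As $\alpha/m\to\infty$, their bound for RAFFLE formally approaches the bound for a single action, and they argue that smoothness counteracts the curse of dimension. Their bounds hide the constant $c(m,\alpha)$, which they assume to be moderate. They leave lower bounds open.

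In this paper we let $m$ and $\alpha$ vary together. We first show that, under their assumptions, no order of smoothness avoids an exponential dependence on $m$. We then turn to the rotation-invariant version of their smoothness norm, where smoothness does remove this dependence, and find the order at which it does so. Our main result, Theorem 5, includes the following cases, each tight up to absolute constants.

| Order of smoothness | Logarithm of minimax sample complexity |
|---|---|
| $\alpha\le0.99\sqrt m$ | $m\log(\sqrt m/\alpha)$ |
| $\alpha=\lceil\sqrt m\rceil$ | $(m\log m)^{2/3}$ |
| $1.01\sqrt m\le\alpha\le\infty$ | $\sqrt m\log m$ |

The lower bounds near the transition rest on a geometric fact: the flat support boundary of a ridge function can be bent into a paraboloid with no increase in its derivative bound. The same fact shows that uniform exploration has a strictly larger critical order than optimal exploration.

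### 1.1 Related Work

**Low-rank MDPs** For finite action spaces, Cheng et al. (2023) proved a lower bound linear in $|\mathcal A|$, and Huang and Cheng (2026) obtained nearly matching bounds for known rewards. Our algorithm is a standard elimination scheme, following Jiang et al. (2017), Sun et al. (2019) and Liu et al. (2023). Our contribution to it is the exploration distribution and its error bound.

**Continuous action spaces in RL** Rates under smoothness assumptions are known for bandits (Liu et al., 2021) and for continuous-state MDPs (Maran et al., 2024; Hu and Simchi-Levi, 2026). These works optimize the exponent of the accuracy or of the number of episodes. They do not locate a transition as dimension and smoothness grow together.

**Smoothness in high dimensions** Novak and Woźniakowski (2009) proved that uniform approximation suffers the curse of dimension when all partial derivatives are bounded by one. Our Theorem 1 is a counterpart for MDPs. For bounded directional derivatives of a fixed order $\alpha$, Krieg (2019) showed that $(\Theta_\alpha(1)\sqrt m\,\epsilon^{-1/\alpha})^m$ function values are necessary and sufficient. For infinite order, Taylor expansion gives subexponential algorithms for integration (Hinrichs et al., 2014) and for approximation in related classes (Vybíral, 2014). We know of no earlier work that identifies the transition between these regimes.

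**Quantitative unique continuation** By a lemma of Bang (1953; see Nazarov et al., 2004), a function with a zero of order $n$ and $n$ derivatives bounded by one stays small for a distance of about $n/e$. Such estimates would place our transition only within a constant factor. We use weighted polynomials $p(z)e^{-\lambda z}$, whose approximation properties were studied by Pritsker and Varga (1997). We control them through a Hankel operator with Bessel coefficients, of the kind that appears in Borodin and Okounkov (2000).

### 1.2 Overview of Paper

Section 2 states the setting. Section 3 gives a reduction for lower bounds and applies it to the assumptions of Bennett et al. (2024). Section 4 develops a dimension-explicit replacement for (1) and examples showing that it is tight. Section 5 derives the minimax sample complexity, and Section 6 examines FLAMBE. All proofs are in Appendix A.

### 1.3 Notation

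We write $[k]=\{0,\dots,k-1\}$ and $\log_+=\max(\log,0)$, and $\lfloor\cdot\rfloor$ is the usual floor. The Euclidean norm is $|\cdot|$, partial derivatives are $D^\beta$, and $\partial_u$ is the derivative in direction $u$. Constants in $O,\Omega,\Theta$ are absolute: they never depend on $m$ or $\alpha$. We normalize the Hellinger distance by $\mathcal H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le\mathcal H\le\sqrt2$.

## 2 LOW-RANK MDP SETTING

An episodic MDP has a measurable state space $\mathcal S$ with base measure $\mu$, action space $\mathcal A=[0,1]^m$, horizon $H$, a known initial distribution, and unknown kernels $T_h^*$ for $h\in[H]$.

**Definition 1 (Low-rank MDP).** The MDP has rank $d$ if $T_h^*(s'\mid s,a)=\phi_h^*(s,a)^\top\psi_h^*(s')$ for maps into $\mathbb R^d$ with $|\phi_h^*|\le1$ and $|\int\psi_h^*g\,d\mu|\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.

**Assumption 1 (Realizability).** The learner knows finite classes $\Phi,\Psi$ that contain every $\phi_h^*$ and every $\psi_h^*$, respectively.

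Let $\mathcal T$ be the set of products $\phi^\top\psi$ that are transition kernels. The next assumption refers to a smoothness norm on functions of the action, which we specify in each section.

**Assumption 2 (Smooth errors).** One of the following holds for all $T\in\mathcal T$, $h\in[H]$ and $s\in\mathcal S$.

- (a) The function $a\mapsto\mathcal E\big(T(\cdot\mid s,a),T_h^*(\cdot\mid s,a)\big)$ has norm at most $L$. Here $\mathcal E$ is a fixed $[0,1]$-valued function of pairs of distributions with $\mathrm{TV}\le\mathcal E\le\mathcal H$.
- (b) For every measurable $B\subseteq\mathcal S$, the function $a\mapsto T(B\mid s,a)-T_h^*(B\mid s,a)$ has norm at most $L$.

Version (a) is that of Bennett et al. (2024). Version (b) holds whenever the transition probabilities themselves are smooth. Our upper bounds need either one, and our hard instances satisfy both.

The goal is reward-free learning. A model is **$\epsilon$-accurate** if it gives the value of every policy to within $\epsilon$, for every reward function whose sum along each trajectory lies in $[0,1]$.

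## 3 LIMITATIONS OF EXISTING CONTINUOUS-ACTION RESULTS

Our lower bounds come from families of functions such that each action detects few members.

**Definition 2 (Hidden family).** Let $(f_v)_{v\in V}$, with $2\le|V|<\infty$, be continuous functions $\mathcal A\to[0,1]$ with a common maximum $c>0$. The family is *$\kappa$-hidden with height $c$* if $|V|^{-1}\sum_vf_v(a)\le\kappa c$ for every $a$.

**Lemma 1.** *Given such a family, there are classes with $|\Phi|=|V|+1$, $|\Psi|=1$ and $d=2\lceil8\log|V|\rceil+1$, and realizable MDPs $(\mathcal M_v)_{v\in V}$ with $H=2$, such that:*

1. *For a suitable $\mathcal E$, every function in Assumption 2(a) or 2(b) has the form $(\lambda f_v+\lambda'f_{v'})/8$ with $|\lambda|,|\lambda'|\le1$.*
2. *If $\epsilon\le c/48$, a learner that is $\epsilon$-accurate with probability $2/3$ on every $\mathcal M_v$ needs at least $1/\kappa-4$ episodes. The same holds for finding a $3\epsilon$-optimal policy for one known reward that does not depend on the action.*

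The norm $\|\cdot\|_{C^\alpha}$ of Bennett et al. (2024) bounds the list of partial derivatives of each order below $\alpha$, together with the Hölder constants of the highest ones. The next result holds whether such a list is measured by its largest entry or by its Euclidean length.

**Theorem 1 (Curse of dimension at every order).** *For $m\ge50$, there are instances with $H=2$, $d\le12m$ and $|\Phi||\Psi|=2^m+1$ whose errors, features and rewards have $C^\alpha$ norm at most one for all $\alpha>0$ simultaneously. Any learner that is $1/96$-accurate on them with probability $2/3$ needs at least $20^{\lfloor m/50\rfloor}-4$ episodes. Moreover, the constant in (1) satisfies $c(m,\alpha)\ge\frac12\,20^{\lfloor m/50\rfloor/2}$ for all $\alpha\ge m$.*

This is consistent with the theorems of Bennett et al. (2024), which treat $m$ and $\alpha$ as constants. It shows that the hidden factors in their bounds for unrestricted policies grow exponentially, and that no other algorithm avoids this.

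## 4 ERROR BOUNDS WITH HIGH-DIMENSIONAL ACTIONS

From now on we bound derivatives in every direction.

**Definition 3 (Isotropic smoothness norm).** For a positive integer $\alpha$, or $\alpha=\infty$, and $f\in C^\alpha(\mathcal A)$, let

$$\|f\|_{(\alpha)}=\sup_{0\le j\le\alpha}\ \sup_{|u|=1}\|\partial_u^jf\|_\infty .$$

For fixed finite $m$ and $\alpha$, this is equivalent to the coordinatewise norm. The difference appears as $m$ grows.

**Definition 4 (Exploring distribution).** A distribution $\nu$ on $\mathcal A$ is *$(K,\zeta)$-exploring at order $\alpha$* if every $f\in C^\alpha(\mathcal A)$ satisfies

$$\|f\|_\infty\le K\,\mathbb E_\nu|f|+\zeta\|f\|_{(\alpha)}.$$

The factor $K$ plays the role of $|\mathcal A|$ in importance sampling. A distribution that is exploring at one order is exploring at every larger order.

### 4.1 Extrapolating from the Center

Every action lies within $\sqrt m/2$ of the center of the cube. The following lemma says that about $2r$ derivatives suffice to extrapolate over a distance $r$.

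**Lemma 2 (Extrapolation).** *Let $N\ge1$ be an integer, $\eta\in(0,1]$, $r=N/(2+2\eta)$ and $0<t_0\le\eta^2/36$. There are weights $\omega_0,\dots,\omega_N$ with $\sum_i|\omega_i|\le(7/t_0)^N$ such that*

$$\Big|g(1)-\sum_{i=0}^N\omega_i\,g(it_0/N)\Big|\le4Ne^{-\eta^{3/2}N/7}$$

*for every $g\in C^{N+1}[0,1]$ with $|g^{(j)}|\le r^j$ for $0\le j\le N+1$.*

When too few derivatives are available, we first cut the cube into smaller boxes.

**Theorem 2 (Uniform bounds with explicit dimension dependence).**

1. *For every integer $N\ge1$ and every $\eta\in(0,1]$, some distribution is $(K,4Ne^{-\eta^{3/2}N/7})$-exploring at order $N+1$, with*
$$\log K=2m\log_+\frac{(1+\eta)^2\sqrt m}{N}+N\log\frac{600m}{\eta^2}.$$
*If $N\ge(1+\eta)^2\sqrt m$, it is the uniform distribution on the central cube of side $\eta$.*
2. *For $1\le\alpha\le2\sqrt m$ and $\zeta\in(0,1]$, the uniform distribution on $\mathcal A$ is $(K,\zeta)$-exploring at order $\alpha$, with $K=8^\alpha(4\sqrt m/\alpha)^m\zeta^{-m/\alpha}$.*

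### 4.2 Hiding Smooth Error Functions

Bessel functions show that both the factor $2$ and the power $3/2$ in Lemma 2 are optimal.

**Lemma 3 (Bessel profile).** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$ be an integer, $\sigma\in[0,1/4]$ and $b=ne^{-\sigma}$. Some $C^{n-1}$ function $g:(-\infty,b/2]\to[0,1]$ vanishes on $(-\infty,0]$, has $|g^{(j)}|\le1$ for $j\le n-1$, and satisfies $g(b/2)\ge c_0e^{-6n\sigma^{3/2}}$.*

Placing this profile along a random diagonal of the cube gives a hidden family with $\log(1/\kappa)=(\sqrt m-b)^2/2$, by Hoeffding's inequality. Near the transition this is far below Theorem 2. We close the gap by curving the support.

**Lemma 4 (Bending).** *Let $\alpha\le n$, and let $g\in C^\alpha(-\infty,t_1]$ have $|g^{(j)}|\le1$ for $0\le j\le\alpha$. In any dimension, the function*

$$F(t,y)=e^{-|y|^2/(12n)}\,g\Big(t-\frac{|y|^2}{12n}\Big),\qquad t\le t_1,$$

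*satisfies $|\partial_u^jF|\le1$ for all unit vectors $u$ and all $0\le j\le\alpha$.*

The curvature increases the derivatives away from the axis, and the Gaussian factor compensates for the increase. On the axis, $F$ equals $g$.

**Theorem 3 (Smooth hidden families).** *Let $m\ge16$. In each case below, there is a $\kappa$-hidden family with $\|f_v\|_{(\alpha)}\le1$ and $\log|V|\le m\log m$.*

1. *If $\sigma\in[0,1/4]$ and $b=(\alpha+1)e^{-\sigma}\le\sqrt m$, then the height is at least $c_0e^{-6(\alpha+1)\sigma^{3/2}}$ and $\log(1/\kappa)=\sqrt m(\sqrt m-b)/16$.*
2. *If $\alpha<\sqrt m/72$, then the height is one and $\log(1/\kappa)=m\log\big(\sqrt m/(72\alpha)\big)$.*
3. *If $\alpha=\infty$, then the height is one and $\log(1/\kappa)=\lfloor\sqrt m/4\rfloor\log(4\sqrt m)$.*

Part 2 is the usual packing by bumps, as in Krieg (2019), with the dependence on $\alpha$ made explicit.

## 5 MINIMAX SAMPLE COMPLEXITY

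### 5.1 Elimination Algorithm

Write $P_M^\pi$ for the law of the trajectory of policy $\pi$ in model $M$.

> **Algorithm 1.** Inputs: a distribution $\nu$ and parameters $\epsilon,n,\xi,J_{\max}$.
>
> Set $\mathcal V_h=\mathcal T$ for each $h\in[H]$. Repeat at most $HJ_{\max}$ times:
>
> 1. Find a policy $\pi$ and models $M,M'\in\prod_h\mathcal V_h$ with $\mathrm{TV}(P_M^\pi,P_{M'}^\pi)>\epsilon$. If there are none, return any remaining model.
> 2. For each $h$, collect $n$ transitions by following $\pi$ to $s_h$ and drawing $a_h\sim\nu$.
> 3. Remove from $\mathcal V_h$ each kernel whose log-likelihood on this batch is more than $\xi$ below the maximum over $\mathcal T$.

**Theorem 4.** *Let $\epsilon,\delta\in(0,1)$, and let Assumptions 1 and 2 hold with the norm $\|\cdot\|_{(\alpha)}$. Suppose $\nu$ is $(K,\zeta)$-exploring at order $\alpha$, with $K\ge1$ and $\zeta L\le\epsilon/(4H)$. With suitable parameters, Algorithm 1 returns an $\epsilon$-accurate model with probability at least $1-\delta$. It uses*

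$$\tilde O\Big(\frac{H^4d^2K^2}{\epsilon^2}\log\frac{2|\Phi||\Psi|}{\delta}\Big)$$

*episodes, where $\tilde O$ hides an absolute constant and a fixed power of $\log(2dHK/\epsilon)$.*

### 5.2 The Phase Transition

To isolate the effect of the action dimension, we keep all other parameters polynomial in $m$. Consider the instances that satisfy Assumptions 1 and 2 with the norm $\|\cdot\|_{(\alpha)}$, with $L=1$, and with

$$d,\ H,\ \log(|\Phi||\Psi|)\le m^2 .$$

Let $\mathrm{SC}(m,\alpha)$ be the smallest episode budget with which some learner is $1/m$-accurate, with probability $2/3$, on every such instance.

**Theorem 5 (Main result).** *Let $W=m^{1/6}(\log m)^{2/3}$. For all sufficiently large $m$, uniformly in $\alpha$,*

$$\log\mathrm{SC}(m,\alpha)=\begin{cases}\Theta\Big(m\log_+\dfrac{\sqrt m}{\alpha}+(m\log m)^{2/3}\Big)&\text{if }1\le\alpha\le\sqrt m+W/20,\\[8pt]\Theta\big(\sqrt m\log m\big)&\text{if }\sqrt m+60W\le\alpha\le\infty.\end{cases}$$

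Past the transition, further derivatives change $\log\mathrm{SC}$ by at most a constant factor. In particular, no order of smoothness makes the problem polynomial in $m$.

The leading term of the critical order does not rely on the accuracy being small. Take $\sigma=0$ in Theorem 3(1) and apply Lemma 1. For $\alpha+1\le\sqrt m$, even the constant accuracy $c_0/48$ then requires $e^{\sqrt m(\sqrt m-\alpha-1)/16}-4$ episodes.

### 5.3 Discussion of Implementation

The distributions in Theorem 2 are easy to sample, and the weights of Lemma 2 appear only in the analysis. Step 1 of Algorithm 1 is not computationally efficient in general, so Theorem 5 is a statistical result. We have not optimized its numerical constants.

## 6 CASE STUDY: FLAMBE

FLAMBE fits each kernel using only transitions whose action was drawn uniformly from $\mathcal A$. A uniform action lies at distance about $\sqrt{m/12}$ from the main diagonal, so the curved support of Lemma 4 can contain the center of the cube and still avoid almost all samples.

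**Theorem 6 (Uniform exploration has a larger critical order).** *There is an absolute constant $c_1>0$ such that the following hold for all sufficiently large $m$.*

1. *If $\alpha\le1.01\sqrt m$, some $f:\mathcal A\to[0,1]$ has $\|f\|_{(\alpha)}\le1$, $\|f\|_\infty\ge c_0$ and $\mathbb E_{\mathrm{unif}}f\le e^{-c_1m}$. Consequently, there are two instances with $d=H=|\Phi|=2$, $|\Psi|=L=1$ and $\mathcal E=\mathrm{TV}$ such that FLAMBE, with any hyperparameters, needs $e^{c_1m}$ episodes to be $c_0/48$-accurate with probability $2/3$ on both.*
2. *If $\alpha\ge1.16\sqrt m$, the uniform distribution is $\big(e^{O(\sqrt m\log m)},e^{-\Omega(\sqrt m)}\big)$-exploring at order $\alpha$.*

At $\alpha=\lfloor1.01\sqrt m\rfloor$, the worst-case cost of FLAMBE therefore exceeds the minimax cost by a factor $e^{\Omega(m)}$. A better analysis of the unmodified algorithm cannot remove this gap.

## 7 CONCLUSION

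We determined how much smoothness can offset the action dimension in low-rank MDPs. Coordinatewise smoothness leaves an exponential cost at every order. Isotropic smoothness reduces the cost to $e^{\Theta(\sqrt m\log m)}$ once its order passes the diameter of the action space, and attaining this threshold requires nonuniform exploration. Two questions remain open: the behavior for $W/20<\alpha-\sqrt m<60W$, and the exact critical order for uniform exploration, which we place between $1.01\sqrt m$ and $1.16\sqrt m$.

## A PROOFS

We use centered coordinates $x=a-\frac12\mathbf 1\in[-\frac12,\frac12]^m$. For $v$ uniform on $\{\pm1\}^m$, Khintchine's inequality gives

$$\mathbb E_v\langle v,x\rangle^{2k}\le(2k-1)!!\,|x|^{2k}\le(km/4)^k.\tag{2}$$

### A.1 Proof of Lemma 1

**Construction.** Let $\ell=\lceil8\log|V|\rceil$. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}\le1/|V|$ of $\{0,1\}^\ell$. The greedy Gilbert–Varshamov construction therefore gives words $(\chi^v)_{v\in V}$ that differ pairwise in at least $\ell/4$ places.

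Let $\mathcal S=\{o\}\cup([\ell]\times\{0,1\})$, and identify distributions on $\mathcal S$ with vectors in $\mathbb R^d$. Let $\psi(s)$ be the standard basis vector of $s$, and let $q_v$ be uniform on $\{(i,\chi_i^v):i\in[\ell]\}$. The class $\Phi$ consists of $\phi_\emptyset\equiv\delta_o$ and

$$\phi_v(s,a)=\Big(1-\frac{f_v(a)}8\Big)\delta_o+\frac{f_v(a)}8\,q_v .$$

These satisfy the normalization in Definition 1. The MDP $\mathcal M_v$ starts at $o$, uses $\phi_v$ for its first transition, and uses $\phi_\emptyset$ for its second.

**Smoothness.** The claim for Assumption 2(b) is immediate. For 2(a), consider pairs

$$p=(1-t)\delta_o+tq_v,\qquad p'=(1-t')\delta_o+t'q_{v'},\qquad v\ne v',\quad t,t'\in[0,\tfrac18].$$

On these pairs set $\mathcal E(p,p')=2-p(o)-p'(o)=t+t'$. On all other pairs set $\mathcal E=\mathrm{TV}$. We have $\mathrm{TV}(p,p')\le t+t'$, and the places where the two words differ give

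$$\mathcal H^2(p,p')\ge(t+t')/4\ge(t+t')^2.$$

So $\mathcal E$ is admissible. Every error function equals $0$, $f_v/8$ or $(f_v+f_{v'})/8$.

**Lower bound.** Give reward one when $s_1\ne o$. The value of $\pi$ in $\mathcal M_v$ is $\mathbb E_{a\sim\pi_0(o)}f_v(a)/8$. An $\epsilon$-optimal policy of an $\epsilon$-accurate model is $3\epsilon$-optimal, and any $3\epsilon$-optimal policy has $\mathbb E_{a\sim\pi_0(o)}f_v(a)\ge c/2$.

Fix the internal randomness of a learner with a budget of $n$ episodes. Consider the null run, in which every transition goes to $o$. Its first-step actions $a^1,\dots,a^n$ and its output policy do not depend on $v$.

The run on $\mathcal M_v$ differs from the null run with probability at most $\sum_if_v(a^i)/8$. Averaged over $v$, this is at most $n\kappa/8$. By Markov's inequality, the output of the null run succeeds for at most a fraction $2\kappa$ of the indices $v$. Averaging over the internal randomness gives $2/3\le n\kappa/8+2\kappa$.

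If $\kappa\le1/4$, this implies $n\ge1/\kappa$. Otherwise the claim is trivial. ∎

### A.2 Proof of Theorem 1

Let $k=\lfloor m/50\rfloor$ and, for $v\in\{\pm1\}^m$, put

$$f_v(x)=\tfrac12\sin^{2k}\big(\pi\langle v,x\rangle/m\big).$$

The maximum $1/2$ is attained at $x=v/2$. By (2), the family is $\kappa$-hidden with $\kappa=(\pi^2k/(4m))^k\le20^{-k}$.

Let $S$ be a sum of $2k$ independent random signs. Then $\sin^{2k}\theta=\mathbb Ee^{iS(\theta-\pi/2)}$, so $(D^\beta f_v)^2\le\frac14\mathbb E(\pi S/m)^{2|\beta|}$. Sum over all multi-indices and use $|S|\le m/25$:

$$\sum_\beta(D^\beta f_v)^2\le\tfrac14\,\mathbb E\Big(1-\frac{\pi^2S^2}{m^2}\Big)^{-m}\le\tfrac14\,\mathbb Ee^{11S^2/m}\le\tfrac14\Big(1-\frac{44k}m\Big)^{-1/2}\le1 .$$

The third step uses $\mathbb Ee^{\lambda S^2}=\mathbb Ee^{\sqrt{2\lambda}SZ}\le\mathbb Ee^{2k\lambda Z^2}$ for an independent standard Gaussian $Z$.

Thus every list of partial derivatives has length at most one, and

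$$|D^\beta f_v(x)-D^\beta f_v(x')|\le\min(2,|x-x'|).$$

Hence $\|f_v\|_{C^\alpha}\le2$ for every $\alpha>0$. The errors and feature coordinates in Appendix A.1 then have norm at most one, and Lemma 1 gives the sample complexity bound.

By symmetry, $\mathbb E_{\mathrm{unif}}f_v$ does not depend on $v$, so it is at most $20^{-k}/2$. For $\alpha\ge m$, inequality (1) then gives $1/2\le c(m,\alpha)\,20^{-k/2}$. ∎

### A.3 Proof of Lemma 2

If $\eta<1/N$, zero weights suffice, so assume $\eta\ge1/N$. Put $\gamma=\sqrt{1+\eta}$ and $\lambda=\gamma r=N/(2\gamma)$.

**Step 1: a Bessel tail.** The generating function of the Bessel functions is

$$U(z)=e^{\lambda(z-1/z)}=\sum_{k\in\mathbb Z}J_k(2\lambda)z^k .$$

It has modulus one on the unit circle. Let $\tau=\sum_{k>N}|J_k(2\lambda)|$. Cauchy's estimate on $|z|=e^u$ gives $|J_k(2\lambda)|\le e^{2\lambda\sinh u-ku}$. Take $u=\sqrt\eta$, and use $\sinh u\le u(1+0.18\eta)$ and $\gamma\ge1+0.4\eta$. Then

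$$\tau\le u^{-1}e^{-N(u-\sinh(u)/\gamma)}\le\sqrt N\,e^{-\eta^{3/2}N/7}.\tag{3}$$

**Step 2: a weighted polynomial.** We find a real polynomial $p$ of degree at most $N$ such that $q(z)=p(z)e^{-\lambda z}$ satisfies

$$\|q\|\le1,\qquad\|q-1\|\le2\tau.\tag{4}$$

Norms here are in $L^2$ of the unit circle with normalized measure. We work in the real Hilbert space of functions with real Fourier coefficients.

Let $X$ be the subspace of functions with only negative frequencies. Let $Y$ be the subspace of functions $y$ such that $Uy$ has only frequencies above $N$. Define $q$ as the orthogonal projection of the constant $1$ onto $(X+Y)^\perp$. Then $\|q\|\le1$ and $\|q-1\|\le1$, so in proving (4) we may assume $\tau\le1/2$.

Let $U_{>N}$ be the part of $U$ with frequencies above $N$. If $w$ has only nonpositive frequencies and $y\in Y$, then

$$|\langle w,y\rangle|=|\langle Uw,Uy\rangle|=|\langle U_{>N}w,Uy\rangle|\le\tau\|w\|\|y\|.$$

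For $w\in X$, it follows that $\|w+y\|^2\ge(1-\tau^2)\|y\|^2$. Therefore

$$|\langle1,w+y\rangle|=|\langle1,y\rangle|\le\tau\|y\|\le2\tau\|w+y\|,$$

which proves (4).

Since $q\perp X$, the function $p=qe^{\lambda z}$ has no negative frequencies. Since $q\perp Y$, the same function $p=(Uq)e^{\lambda/z}$ has no frequencies above $N$. So $p(z)=\sum_{j=0}^Np_jz^j$.

**Step 3: two coefficient bounds.** The entire function $\tilde q(z)=z^Np(1/z)e^{-\lambda z}$ satisfies $|\tilde q(z)|=|q(\bar z)|$ on the unit circle. Its mean modulus on every circle $|z|=\rho\le1$ is therefore at most one.

Let $c_j(t)$ be the coefficient of $z^j$ in $p(z)e^{-\lambda tz}$. Replacing $z$ by $1/z$ shows that $c_N(t)$ is the constant Laurent coefficient of $\tilde q(z)e^{\lambda(z-t/z)}$. On $|z|=\sqrt t$, the exponential has modulus one. Hence

$$|c_N(t)|\le1\qquad(0<t\le1).\tag{5}$$

Also, $p_{N-i}$ is the coefficient of $z^i$ in $\tilde q(z)e^{\lambda z}$. Cauchy's estimate on $|z|=\sqrt{t_0}$ gives $|p_{N-i}|\le t_0^{-i/2}e^{\lambda\sqrt{t_0}}$. Thus

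$$\sum_{j=0}^N|p_j|\lambda^{-j}\frac{t_0^{N-j}}{(N-j)!}\le\lambda^{-N}e^{2\lambda\sqrt{t_0}}\le\lambda^{-N}e^{\eta N/6}.\tag{6}$$

**Step 4: extrapolation from derivatives.** Define

$$\Lambda g=\sum_{j=0}^Np_j\lambda^{-j}g^{(j)}(0),\qquad G(t)=\sum_{j=0}^Nc_j(t)\lambda^{-j}g^{(j)}(t).$$

We have $c_j'=-\lambda c_{j-1}$, with $c_{-1}=0$. As in Darboux's formula, the derivative of $G$ telescopes to $G'=c_N\lambda^{-N}g^{(N+1)}$. By (5), $|G(1)-G(0)|\le r\gamma^{-N}$.

At one end, $G(0)=\Lambda g$. At the other, the numbers $c_j(1)$ are the coefficients of $q$. Since $r\le\lambda$, (4) and Cauchy–Schwarz give $|G(1)-g(1)|\le2\tau\sqrt{N+1}$. Hence

$$|g(1)-\Lambda g|\le r\gamma^{-N}+2\tau\sqrt{N+1}.\tag{7}$$

**Step 5: extrapolation from values.** Let $\ell_0,\dots,\ell_N$ be the Lagrange basis for the nodes $it_0/N$, and let $Ig$ be the interpolant of $g$. Set $\omega_i=\Lambda\ell_i$, so that $\sum_i\omega_ig(it_0/N)=\Lambda Ig$.

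By Rolle's theorem, $(g-Ig)^{(j)}$ has $N+1-j$ distinct zeros in $[0,t_0]$. The interpolation remainder formula then gives

$$|(g-Ig)^{(j)}(0)|\le r^{N+1}\frac{t_0^{N+1-j}}{(N+1-j)!}\le r^{N+1}\frac{t_0^{N-j}}{(N-j)!}.$$

By (6), $|\Lambda(g-Ig)|\le r\gamma^{-N}e^{\eta N/6}$. Combine this with (3), (7), $2r\le N$ and $\gamma^{-N}\le e^{-\eta N/3}$. The total error is at most

$$Ne^{-\eta N/6}+3Ne^{-\eta^{3/2}N/7}\le4Ne^{-\eta^{3/2}N/7}.$$

Finally, differentiating the product that defines $\ell_i$ gives

$$|\ell_i^{(j)}(0)|\le\binom Ni\Big(\frac N{t_0}\Big)^N\frac{t_0^{N-j}}{(N-j)!}.$$

By (6), $\sum_i|\omega_i|\le(4\gamma e^{1/6}/t_0)^N\le(7/t_0)^N$. ∎

### A.4 Proof of Theorem 2

By homogeneity, assume that $f$ has smoothness norm one.

**Part 1, one box.** Let $B$ be a box of diameter at most $N/(1+\eta)^2$, translated to have center $0$. Let $\nu_B$ be uniform on $\eta B$. Put $\theta=\eta/(36m)$ and $t_0=\theta\eta$.

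Fix $x\in B$, and draw $y$ uniformly from $(1-\theta)\eta B$. Then $|x-y|\le N/(2+2\eta)$, so Lemma 2 applies to $g(t)=f((1-t)y+tx)$.

For $t\le t_0$, the point $(1-t)y+tx$ is uniform on a box contained in $\eta B$. Its density with respect to $\nu_B$ is at most $(1-\theta)^{-2m}\le18/17$. Taking expectations in Lemma 2 gives

$$|f(x)|\le(300m/\eta^2)^N\,\mathbb E_{\nu_B}|f|+4Ne^{-\eta^{3/2}N/7}.$$

**Part 1, the whole cube.** Bisect the coordinates in cyclic order, $k$ times in total. This partitions $\mathcal A$ into $2^k$ congruent boxes. If $k=im+j$ with $0\le j<m$, their squared diameter is

$$4^{-i}(m-3j/4)\le me^{-3k/(4m)}.$$

The boxes are small enough when $k=\lceil\frac{8m}3\log_+((1+\eta)^2\sqrt m/N)\rceil$. Let $\nu$ be the average of the distributions $\nu_B$. Then $\mathbb E_{\nu_B}|f|\le2^k\mathbb E_\nu|f|$, and the claim follows from $\frac83\log2\le2$.

**Part 2.** Fix $x$ in the cube, draw $y$ uniformly from the cube, and set $g(t)=f(x+t(y-x))$. Then $|g^{(\alpha)}|\le m^{\alpha/2}$. Let $\theta=\zeta^{1/\alpha}/(4\sqrt m)$, and interpolate $g$ at the nodes $t_i=(\alpha+i)\theta\in[0,1]$, $i\in[\alpha]$. The interpolation error at $0$ is at most

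$$\frac{m^{\alpha/2}}{\alpha!}\prod_it_i=\binom{2\alpha-1}{\alpha}(\sqrt m\,\theta)^\alpha\le\zeta .$$

The $i$th Lagrange weight at $0$ has modulus at most $\binom{2\alpha-1}\alpha\binom{\alpha-1}i$, and these bounds sum to at most $8^\alpha$. Each point $x+t_i(y-x)$ has density at most $(\alpha\theta)^{-m}$. Taking expectations finishes the proof. ∎

### A.5 Proof of Lemma 3

We use three classical facts for integers $k\ge1$:

- $J_k>0$ on $(0,k]$ (Watson, 1944, §15.3).
- $k^{1/3}J_k(k)$ tends to a positive limit (Watson, 1944, §8.2). With the first fact, this gives $J_k(k)\ge c'k^{-1/3}$ for an absolute $c'>0$.
- $|J_k(z)|\le z^{-1/3}$ for all $z>0$ (Landau, 2000).

**The profile.** For $t\ge0$, define

$$u_k(t)=\Big(\frac{2t}b\Big)^{k/2}J_k\big(\sqrt{2bt}\big)=\sum_{i\ge0}\frac{(-b/2)^i\,t^{k+i}}{i!\,(k+i)!}.$$

The series shows that $u_k'=u_{k-1}$ and that $u_k$ has a zero of order $k$ at $0$. For $k\ge1$ and $t=\rho b/2$ with $\rho\in(0,1]$, Landau's bound gives

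$$|u_k(t)|\le\rho^{1/2}(b\sqrt\rho)^{-1/3}\le b^{-1/3}\le1.1\,n^{-1/3}.$$

Set $g=\frac13\sum_{k=n}^{n+\lfloor n^{1/3}\rfloor}u_k$ on $[0,b/2]$, and $g=0$ on $(-\infty,0]$. The sum has between $n^{1/3}$ and $2n^{1/3}$ terms. Hence $g\in C^{n-1}$ and $|g^{(j)}|\le1$ for $j\le n-1$. Also $g\ge0$, because $\sqrt{2bt}\le b\le k$ in every term.

**The endpoint value.** By Bessel's equation, the positive function $y(s)=J_k(ke^{-s})$, $s\ge0$, satisfies $y''=k^2(1-e^{-2s})y$. Fix $s_0>0$ and put $\omega=2k\sqrt{s_0}$. On $[0,2s_0]$ we have $y''\le\omega^2y$. The difference

$$y(s)-y(0)\frac{\sinh(\omega(2s_0-s))}{\sinh(2\omega s_0)}$$

satisfies the same differential inequality, so it has no negative interior minimum. It is nonnegative at both endpoints, and hence everywhere. Evaluating at $s_0$ gives

$$J_k(ke^{-s_0})\ge\frac{J_k(k)}{2\cosh(\omega s_0)}\ge\frac{c'}2k^{-1/3}e^{-2ks_0^{3/2}}.$$

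This also holds for $s_0=0$.

In our sum, $k\le2n$ and $b=ke^{-s_0}$ with $s_0\le\sigma+n^{-2/3}$. Thus $2ks_0^{3/2}\le6n\sigma^{3/2}+6$. Summing the terms of $g(b/2)=\frac13\sum_kJ_k(b)$ proves the claim. ∎

### A.6 Proof of Lemma 4

We first record a case of Gaussian hypercontractivity. For a standard Gaussian $Z$, numbers $B,C\ge0$ and an integer $j\ge0$,

$$\mathbb E(B+\sqrt CZ)^j\le(B^2+jC)^{j/2}.\tag{8}$$

Indeed, $\binom{2k}{2i}(2i-1)!!\le\binom ki(2k-1)^i$, so termwise comparison gives $\mathbb E(B+\sqrt CZ)^{2k}\le(B^2+(2k-1)C)^k$. Now take $2k\in\{j,j+1\}$ and apply Jensen's inequality.

Fix a point $(t,y)$ and a unit vector $u=(u_1,u')$. Put $\rho=|y|^2/(12n)$ and

$$P(s)=\frac{2\langle y,u'\rangle s+|u'|^2s^2}{12n}.$$

Along the line through this point,

$$F\big((t,y)+su\big)=e^{-\rho}\,e^{-P(s)}\,g\big(t-\rho+u_1s-P(s)\big).$$

Up to order $\alpha$, the Taylor coefficients of $g$ at $t-\rho$ are bounded in modulus by those of the exponential at $0$. The Taylor coefficients in $s$ of the displayed function are therefore bounded, up to order $\alpha$, by those of

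$$e^{-\rho}e^{Bs+Cs^2/2}=e^{-\rho}\,\mathbb Ee^{s(B+\sqrt CZ)},\qquad B=|u_1|+\frac{|y||u'|}{3n},\quad C=\frac{|u'|^2}{3n}.$$

By (8) and $j\le n$,

$$|\partial_u^jF|\le e^{-\rho}\big(B^2+|u'|^2/3\big)^{j/2}.$$

Cauchy–Schwarz gives $B^2\le(u_1^2+\frac23|u'|^2)(1+\frac{|y|^2}{6n^2})$. Since $u$ is a unit vector, $B^2+|u'|^2/3\le1+2\rho/n$. Hence

$$|\partial_u^jF|\le e^{-\rho}(1+2\rho/n)^{n/2}\le1.\qquad∎$$

### A.7 Proof of Theorem 3

**Part 1.** Let $n=\alpha+1$. Take $g$ from Lemma 3 and the corresponding $F$ from Lemma 4. Put $\Delta=(\sqrt m-b)/2$. For $v\in\{\pm1\}^m$, decompose $x=tv/\sqrt m+y$ with $y\perp v$, and define

$$f_v(x)=F(t-\Delta,y).\tag{9}$$

On the cube, $t-\Delta\le b/2$. So $f_v$ is well defined, takes values in $[0,1]$, and has $\|f_v\|_{(\alpha)}\le1$. By symmetry all members have the same maximum, which is at least $f_v(v/2)=g(b/2)$.

Suppose $f_v(x)\ne0$. Then $t>\Delta+|y|^2/(12n)$. The AM–GM inequality gives $t^2>\Delta|y|^2/(3n)$. Since $|y|^2=|x|^2-t^2$ and $t>0$,

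$$\langle v,x\rangle=\sqrt m\,t>|x|\sqrt{\frac{m\Delta}{3n+\Delta}}.$$

For fixed $x$ and uniform $v$, Hoeffding's inequality bounds the probability of this event by $\exp(-m\Delta/(6n+2\Delta))$. Since $3n\le4b$, we have $3n+\Delta\le4\sqrt m$. The probability is therefore at most $\exp(-\sqrt m(\sqrt m-b)/16)$.

**Part 2.** Let $n=\alpha+1$ and $r=8\alpha\ge4n$. A ball of radius $2r$ has volume at most $(2r\sqrt{2\pi e/m})^m\le(72\alpha/\sqrt m)^m$. So the cube contains a $2r$-separated set $V$ of size $\lceil(\sqrt m/(72\alpha))^m\rceil$. Define

$$f_v(x)=\big(1-|x-v|^2/r^2\big)_+^n .$$

These functions have height one, and at most one is nonzero at each point. Thus $\kappa=1/|V|$ is admissible.

On a unit-speed line, the nonzero part of $f_v$ has the form $(\rho-s/r)^n(\rho+s/r)^n$ with $|s/r|\le\rho\le1$. The two linear factors are at most $2$, and their product is at most $1$. By the Leibniz rule, the $j$th derivative has modulus at most $(4n/r)^j\le1$ for $j\le\alpha$.

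**Part 3.** Let $k=\lfloor\sqrt m/4\rfloor$ and $f_v(x)=(2\langle v,x\rangle/m)^{2k}$ for $v\in\{\pm1\}^m$. The height is one, and $|\partial_u^jf_v|\le(4k/\sqrt m)^j\le1$ for all $j$. By (2), $\mathbb E_vf_v(x)\le(k/m)^k\le(4\sqrt m)^{-k}$. ∎

### A.8 Proof of Theorem 4

Put $\theta=\epsilon/(4HK)$. Let $J=J_{\max}$ be the least positive integer with $2^J\ge(1+4J/\theta^2)^d$, so that $J=O(d\log(2d/\theta))$. Set

$$\xi=2\log(2H^2J|\mathcal T|/\delta),\qquad n=\lceil4J\xi/\theta^2\rceil .$$

The algorithm uses at most $H^2Jn$ episodes, which is the stated bound. Define

$$e_h(\pi,T)=\mathbb E\,\mathcal H\big(T(\cdot\mid s,a),T_h^*(\cdot\mid s,a)\big),$$

where $s$ is the state at step $h$ under $\pi$ in the true MDP, and $a\sim\nu$.

**Likelihood tests.** Fix a batch and a kernel $T$, and condition on the past. Let $Q$ be the likelihood ratio of $T$ to $T_h^*$ on the batch. Let $\bar{\mathcal H}^2$ be their mean squared Hellinger distance under the sampling distribution. Then $\mathbb EQ\le1$ and $\mathbb E\sqrt Q=(1-\bar{\mathcal H}^2/2)^n$.

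By Markov's inequality, $\mathbb P(Q>e^\xi)\le e^{-\xi}$. If $\bar{\mathcal H}^2>2\xi/n$, then also $\mathbb P(Q\ge e^{-\xi})\le e^{-\xi/2}$. A union bound shows that, with probability at least $1-\delta$, no true kernel is removed, and every $T$ surviving a round with policy $\pi$ satisfies

$$e_h(\pi,T)^2\le2\xi/n\le\theta^2/(2J).\tag{10}$$

We work on this event. The true model remains a candidate, so any returned model is $\epsilon$-accurate. It remains to show that a model is returned.

**Each round finds an error.** Under either version of Assumption 2, Definition 4 gives, for every $s$,

$$\sup_a\mathrm{TV}\big(T(\cdot\mid s,a),T_h^*(\cdot\mid s,a)\big)\le K\,\mathbb E_{a\sim\nu}\mathcal H\big(T(\cdot\mid s,a),T_h^*(\cdot\mid s,a)\big)+\zeta L .$$

In a round that collects data, one of $M,M'$ has a trajectory law more than $\epsilon/2$ from the truth in total variation. Call its kernels $T_h$. Coupling the two trajectories step by step gives

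$$\epsilon/2<\sum_h\big(Ke_h(\pi,T_h)+\zeta L\big).$$

So $e_h(\pi,T_h)>\theta$ for some $h$. Charge the round to this step.

**Each step is charged fewer than $J$ times.** We can write $e_h(\pi,T)=\langle X(\pi),Y(T)\rangle$ with $|X|\le1$ and $|Y|\le\sqrt{2d}$. For $h\ge1$, take $X(\pi)=\mathbb E_\pi\phi_{h-1}^*(s_{h-1},a_{h-1})$ and use Definition 1. For $h=0$, the quantity does not depend on $\pi$, so a fixed unit vector $X$ suffices.

Suppose a step is charged $J$ times, with vectors $X_j,Y_j$ for $j=1,\dots,J$. Let

$$\Sigma_j=\frac{\theta^2}{4d}I+\sum_{i<j}X_iX_i^\top .$$

The kernel charged at time $j$ survived all earlier rounds, so (10) gives $Y_j^\top\Sigma_jY_j\le\theta^2$. Since $\langle X_j,Y_j\rangle>\theta$, Cauchy–Schwarz gives $X_j^\top\Sigma_j^{-1}X_j>1$. Thus the determinant more than doubles at each charge. Bounding the final determinant by the trace gives $2^J<(1+4J/\theta^2)^d$, a contradiction.

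At most $H(J-1)$ rounds collect data, so the algorithm returns a model. ∎

### A.9 Proof of Theorem 5

Throughout, $m$ is sufficiently large. Note that $\sqrt m\,W=(m\log m)^{2/3}$.

**Upper bounds.** By Theorem 4, a $(K,\zeta)$-exploring distribution with $\zeta\le1/(4m^3)$ gives $\log\mathrm{SC}=O(\log K+\log m)$.

Put $\eta=(84\log m/\sqrt m)^{2/3}$, so that $\eta\sqrt m\le19.2\,W$. For $\sqrt m/3\le N\le2\sqrt m$,

$$4Ne^{-\eta^{3/2}N/7}\le8\sqrt m\,m^{-4}\le1/(4m^3).$$

There are three cases.

- If $\alpha\ge\sqrt m+60W$, use Theorem 2(1) with $N=\lceil(1+\eta)^2\sqrt m\rceil\le\alpha-1$. Then $\log K=O(\sqrt m\log m)$.
- If $\sqrt m/2\le\alpha\le\sqrt m+W/20$, use Theorem 2(1) with $N=\alpha-1$. Then
$$\log K\le2m\log_+\frac{\sqrt m}\alpha+4m\eta+\frac{2m}N+O(\sqrt m\log m).$$
The last three terms are $O((m\log m)^{2/3})$.
- If $\alpha<\sqrt m/2$, use Theorem 2(2) with $\zeta=1/(4m^3)$. Then
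$$\log K=\alpha\log8+m\log\frac{4\sqrt m}\alpha+\frac m\alpha\log(4m^3).$$
By concavity, $\alpha\log(\sqrt m/\alpha)\ge\frac12\log m$ on $[1,\sqrt m/2]$. So $\log K=O(m\log(\sqrt m/\alpha))$.

**Lower bounds.** We apply Lemma 1 to the families of Theorem 3. The resulting instances have $H=2$, satisfy Assumption 2 with $L=1$, and have $d$ and $\log|\Phi|$ of order at most $m\log m$. They are therefore among those that define $\mathrm{SC}$.

Theorem 3(3) gives $\log\mathrm{SC}=\Omega(\sqrt m\log m)$ for every $\alpha$.

Now let $\alpha\le\sqrt m+W/20$, and put $\sigma=(\log m/(24\sqrt m))^{2/3}$. Then $\sqrt m(1-e^{-\sigma})\ge W/9$, so

$$\sqrt m-(\alpha+1)e^{-\sigma}=\sqrt m(1-e^{-\sigma})+(\sqrt m-\alpha-1)e^{-\sigma}\ge\frac W{20}+\frac{(\sqrt m-\alpha)_+}2 .$$

Theorem 3(1) applies. Since $\alpha+1\le2\sqrt m$, the height is at least $c_0m^{-1/2}\ge48/m$. Hence

$$\log\mathrm{SC}=\Omega\Big((m\log m)^{2/3}+m\big(1-\alpha/\sqrt m\big)_+\Big).$$

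For $\alpha\ge\sqrt m/72^2$, this has the claimed order. For smaller $\alpha$, Theorem 3(2) gives $\log(1/\kappa)\ge\frac m2\log(\sqrt m/\alpha)$, which completes the proof. ∎

### A.10 Proof of Theorem 6

**Part 1.** Use the function (9) with $v=\mathbf 1$, $\sigma=0$ and $b=n=\lfloor1.01\sqrt m\rfloor+1$. Now $\Delta$ is negative. We still have $t-\Delta\le b/2$ on the cube, so $\|f\|_{(\alpha)}\le1$ and $\|f\|_\infty\ge c_0$.

For uniform $x$, the quantities $t/\sqrt m$ and $|x|^2/m$ are averages of $m$ independent bounded variables, with means $0$ and $1/12$. By Hoeffding's inequality, both lie within $10^{-3}$ of their means, except with probability at most $e^{-c_1m}$.

On this event, $|y|^2\ge0.082\,m$. Since $n\le1.011\sqrt m$ for large $m$,

$$\Delta+\frac{|y|^2}{12n}\ge(-0.0055+0.0067)\sqrt m>10^{-3}\sqrt m\ge t .$$

Thus $f(x)=0$ on the event, and $\mathbb E_{\mathrm{unif}}f\le e^{-c_1m}$.

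Consider two MDPs with $H=2$ on the states $\{o,*\}$, both starting at $o$. In one, every transition goes to $o$. The other differs only in that its first transition goes to $*$ with probability $f(a)/8$. As in Appendix A.1, they are realized with $d=|\Phi|=2$ and $|\Psi|=1$. The total variation errors are $0$ or $f/8$.

For the reward $\mathbf 1\{s_1=*\}$, some action has values in the two MDPs that differ by at least $c_0/8$. A $c_0/48$-accurate estimate of the first kernel therefore identifies the MDP.

FLAMBE computes this estimate from transitions with uniform actions. The two laws of $n'$ such transitions are within $n'e^{-c_1m}/8$ in total variation. Success with probability $2/3$ on both MDPs requires this distance to be at least $1/3$, so $n'\ge e^{c_1m}$.

**Part 2.** Let $\eta=10^{-3}$, $t_0=\eta^2/(36m)$ and $N=\lceil2(1+\eta)^2\sqrt{m/3}\rceil$. For large $m$, we have $N+1\le1.16\sqrt m$. Let $\|f\|_{(\alpha)}=1$, and fix $x$ in the cube.

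A uniform $y$ has $\mathbb E|x-y|^2\le m/3$. By Markov's inequality, the event $|x-y|\le(1+\eta)\sqrt{m/3}$ has probability at least $\eta$. Condition $y$ on this event.

Lemma 2 then applies to $g(t)=f((1-t)y+tx)$. For $t\le t_0$, the point $(1-t)y+tx$ lies in the cube and has density at most $\eta^{-1}(1-t)^{-m}\le2/\eta$. Taking expectations gives

$$|f(x)|\le\frac2\eta\Big(\frac{252m}{\eta^2}\Big)^N\mathbb E_{\mathrm{unif}}|f|+4Ne^{-\eta^{3/2}N/7}.\qquad∎$$
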